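# Which Subgraphs May Be Blocked in the Search for a Minimum Kochen–Specker System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the size of a Kochen–Specker (KS) vector system in three dimensions come from exhaustive searches that discard graphs containing known obstructions. The search of Li, Bright and Ganesh, which gave the bound 24, blocks the 4-cycle and the 17 other minimal graphs of order at most 12 that cannot be embedded in $\mathbb R^3$. We determine how far such blocking can go, for rules that are valid at every order.

We characterize the graphs without isolated vertices that occur in minimal KS graphs, over both $\mathbb R$ and $\mathbb C$. Over $\mathbb R$, the list of Li, Bright and Ganesh is complete through order 12. Over $\mathbb C$ it is not valid: one of the 17 graphs lies in a minimal complex KS graph. That graph has 11 vertices, and a published enumeration lets us show that no smaller graph separates complex from real embeddability. Finally, over either field, embeddability is $\exists\mathbb R$-complete even for squarefree minimally noncolorable graphs, and no finite list of obstructions decides it.

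## 1 Introduction

The KS theorem [1] says that the outcomes of quantum measurements cannot be fixed in advance independently of their context. Its proof exhibits a finite set of directions, called a *KS system*, that has no consistent assignment of zeros and ones. The smallest known system in three dimensions has 31 vectors and is due to Conway and Kochen [2]. Whether a smaller one exists is open.

### 1.1 Blocking Subgraphs

To prove a lower bound, one lists the graphs that could describe the orthogonalities of a minimal KS system and shows that none is realized by vectors. Li, Bright and Ganesh [3] shorten this list by blocking 17 small unrealizable graphs during the search. In order 23 this leaves 41 candidates out of 3,747,950.

This raises three questions. Could more graphs be blocked? Can the same graphs be blocked for complex vectors? Could a longer list replace the final, algebraic test of realizability?

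### 1.2 Our Contributions

- **Characterization.** We give a necessary and sufficient condition for a graph without isolated vertices to occur in a minimal KS graph (Theorem 5). Through order 12 the condition is just embeddability (Theorem 6). So the real list of [3] cannot be enlarged in those orders.

- **Complex vectors.** One of the 17 graphs occurs in a minimal complex KS graph. The least order of a graph that embeds in $\mathbb C^3$ but not in $\mathbb R^3$ is exactly 11 (Theorem 9). The lower bound uses the published count of real obstructions.

- **Embeddability checking.** Over either field, the final test is $\exists\mathbb R$-complete on squarefree minimally noncolorable graphs, and no finite list of obstructions replaces it (Theorem 12).

Our results concern blocking rules that hold for minimal KS graphs of every order. They do not change the numerical bounds on the minimum size.

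## 2 Background

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\langle x,y\rangle=\sum_i\bar x_iy_i$. A *ray* is a one-dimensional subspace of $\mathbb F^3$, named by any vector spanning it. The *overlap* of two rays is $|\langle x,y\rangle|$ for unit representatives. Subgraphs need not be induced.

**Definition (Embeddable Graph).** An *$\mathbb F$-embedding* of a graph is an injective map from its vertices to rays that sends adjacent vertices to orthogonal rays. An *obstruction* is a graph with no $\mathbb R$-embedding whose proper subgraphs all have one.

Two distinct rays have exactly one common orthogonal ray. Hence embeddable graphs are *squarefree*, meaning that they contain no 4-cycle. In a squarefree graph each edge lies in at most one triangle. Every forest is $\mathbb R$-embeddable, by placing its vertices one at a time.

**Definition (010-Coloring).** A *coloring* assigns 0 or 1 to each vertex so that no edge has two 1s and no triangle has three 0s. A graph is *critical* if it has no coloring but all its proper subgraphs do.

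A coloring restricts to a coloring of every subgraph. In a critical graph every vertex lies in a triangle and has degree at least 3 [4]. Thus squarefree critical graphs meet all the structural constraints of the SAT encoding in [3].

**Definition (Blockable Graph).** A *minimal $\mathbb F$-KS graph* is a critical $\mathbb F$-embeddable graph. A graph is *$\mathbb F$-blockable* if no minimal $\mathbb F$-KS graph contains it.

We use one computational result.

**Theorem 1** ([3, Section 6]; through order 10 also [5]). *Up to isomorphism, there are no squarefree obstructions of order at most 9. There are exactly 2, 5 and 10 of orders 10, 11 and 12.*

## 3 Previous Work

Arends, Ouaknine and Wampler [4] proved the lower bound 18, and Uijlen and Westerbaan [5] proved 22. The bound 24 is due independently to [3] and to Kirchweger, Peitl and Szeider [6]. Li and Ganesh [7] recently reached 25 in $\mathbb R^3$, using a library of more than a thousand unembeddable graphs.

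Harding and Salinas Schmeis [8] found a finite graph that embeds in $\mathbb C^3$ but not in $\mathbb R^3$. Navara and Svozil [9] gave examples with 20 and 21 vertices, in the setting where all bases are completed and no extra orthogonalities are allowed.

Embeddability belongs to $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals [4]. Hardness results are known for related problems in which different variables may receive the same ray; see [10, 11].

Our basic gadget goes back to Kochen and Specker [1]. Gadgets between arbitrary pairs of rays appear in [12, 13], and gadgets that forbid other patterns appear in [14]. We need versions with exact control of colorings, edge deletions and coincidences between rays, so we give full proofs. Theorem 5 is modeled on the description of subgraphs of color-critical graphs by Greenwell and Lovász [15].

## 4 Encoding Boolean Constraints by Orthogonality

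**Definition (NAND Gadget).** A *NAND gadget* is a graph with two nonadjacent *terminals*, having no common neighbor, such that:

- **(N1)** values at the terminals extend to a coloring exactly when they are not $(1,1)$;
- **(N2)** after any one edge is deleted, $(1,1)$ also extends.

Its other vertices are *inner*. Attaching a NAND gadget to a graph at its terminals creates no triangles except the gadget's own.

### 4.1 The Bug

The *bug* has terminals $a,b$, triangles $\{u_i,v_i,w_i\}$ and edges $au_i,bv_i$ for $i=1,2$, and the edge $w_1w_2$.

**Lemma 2.** *The bug is a NAND gadget. Given two rays with overlap in $(0,1/3)$ and a finite set $X$ of rays, it has an embedding with those two rays as terminals and all inner vertices outside $X$.*

*Proof.* If $a=b=1$, the triangles force $w_1=w_2=1$, which is impossible. If $a=0$, put the inner 1s at $u_1,u_2$. If $b=0$, put them at $v_1,v_2$.

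For (N2) there are three cases up to symmetry. If $au_1$ is deleted, put the inner 1s at $u_1,w_2$. If $w_1w_2$ is deleted, use $w_1,w_2$. If an edge of the first triangle is deleted, use $w_2$ alone.

For positive $P,Q,R$ with sum 1, the following is an embedding:

$$
\begin{aligned}
a&=(\sqrt P,\sqrt Q,\sqrt R), & b&=(1/\sqrt P,\,1/\sqrt Q,\,-1/\sqrt R),\\
u_1&=(0,\sqrt R,-\sqrt Q), & v_1&=(0,\sqrt Q,\sqrt R), & w_1&=(1,0,0),\\
u_2&=(\sqrt R,0,-\sqrt P), & v_2&=(\sqrt P,0,\sqrt R), & w_2&=(0,1,0).
\end{aligned}
$$

The terminals have overlap $\kappa^{-1/2}$, where $\kappa=1/P+1/Q+1/R$. Fix $\kappa>9$ to match the given overlap. Every $P$ near $1/3$ occurs in a triple with this $\kappa$, so there are infinitely many such triples. At most two share a value of $P$, and at most two share a value of $Q$.

For each triple, move $a,b$ to the given rays by an isometry. The squared overlaps of the pairs $(w_1,a)$, $(v_1,a)$ and $(u_1,b)$ are $P$, $1-P$ and $1-1/(\kappa P)$. So each ray of the first triangle determines $P$, and likewise each ray of the second determines $Q$. Only finitely many triples therefore put an inner vertex in $X$. ∎

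### 4.2 The Wire

The *wire* has terminals $a_0,b$ and five disjoint triangles $\{a_i,e_i,f_i\}$, $1\le i\le5$. Bugs join $a_{i-1}$ to $e_i$ and to $f_i$ for each $i$. A last bug joins $a_5$ to $b$.

**Lemma 3.** *The wire is a NAND gadget. Given any two distinct rays and a finite set $X$ of rays, it has an embedding with those two rays as terminals and all inner vertices outside $X$.*

*Proof.* If $a_0=1$, then every $a_i=1$, and so $b=0$. Conversely, if $b=0$ we may put 1s at $a_1,\dots,a_5$, and if $a_0=0$ we may put them at $e_1,\dots,e_5$.

For (N2), let $a_0=b=1$. If the deleted edge is in the last bug, use $a_1,\dots,a_5$. Otherwise it lies in the $i$th triangle or in a bug ending at $e_i$ or $f_i$. Put 1s at $a_j$ for $j<i$ and at $e_j$ for $j>i$. In the first case leave the $i$th triangle at 0. In the second, put its 1 at the end of the damaged bug.

To embed the wire, choose $a_5\perp b$. Two rays make an angle of at most $90^\circ$, so we can choose $a_1,\dots,a_4$ with consecutive angles at most $18^\circ$. Complete each $a_i$ to an orthogonal basis $\{a_i,e_i,f_i\}$. All eleven pairs to be joined by bugs have overlap at most $\sin18^\circ<1/3$.

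Now move each basis in turn by a small generic isometry. The fifteen rays become distinct and avoid $X\cup\{a_0,b\}$, and the eleven overlaps lie in $(0,1/3)$. Insert the bugs one at a time by Lemma 2, avoiding $X$ and all rays already used. ∎

### 4.3 Wiring a Graph

A *wiring* of a graph $H$ is built as follows. Attach to each vertex $v$ a triangle $\{v,v',v''\}$ with two new vertices, and add any number of new disjoint triangles. Call the result the *base graph*. Then join any chosen pairs of distinct base vertices by wires.

**Lemma 4.** *Every $\mathbb F$-embedding of $H$ extends to every wiring of $H$. An assignment on the base graph extends to a coloring of the wiring exactly when it colors the base graph and gives no wire the values $(1,1)$.*

*Proof.* Each plane $v^\perp$ contains infinitely many disjoint orthogonal pairs. So the triangles can be placed one at a time, avoiding all earlier rays. Lemma 3 then places the wires. The second statement follows from (N1). ∎

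## 5 The Blockable Graphs

**Definition (Irredundant Graph).** An edge $e$ of $H$ is *essential* if $H-e$ has a coloring that is not a coloring of $H$. The graph is *irredundant* if all its edges are essential.

### 5.1 A Characterization

**Theorem 5.** *Let $H$ have $n$ vertices, $m$ edges and no isolated vertices. Then $H$ lies in a minimal $\mathbb F$-KS graph if and only if it lies in an irredundant $\mathbb F$-embeddable graph with at most $n+m$ vertices.*

*Proof.* Suppose that $H$ lies in a minimal $\mathbb F$-KS graph $G$. Let $H'$ be the union of $H$ and all triangles of $G$ that contain an edge of $H$. Each edge of $G$ is in at most one triangle. Hence $H'$ has at most $n+m$ vertices, and it contains every triangle of $G$ through any of its edges.

For $e\in E(H')$, take a coloring of $G-e$. It fails to color $G$, either at $e$ or at the triangle through $e$. Both lie in $H'$, so $e$ is essential in $H'$.

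Conversely, let $H'\supseteq H$ be irredundant and $\mathbb F$-embeddable. Let $\mathcal A$ be the set of assignments on $V(H')$ that are *not* colorings of $H'$. Write $\mathcal A$ as the projection of the solution set of a 3-CNF formula with auxiliary variables.

Build a wiring $G_0$ of $H'$ as follows. Give each auxiliary variable $y$ a triangle $\{y,y',y''\}$, so that every variable now has one. Give each clause a triangle with one vertex for each literal. Wire a vertex standing for $\neg y$ to $y$. Wire a vertex standing for $y$ to both $y'$ and $y''$. A clause vertex can then take the value 1 exactly when its literal is true.

By Lemma 4, an assignment on $V(H')$ extends to a coloring of $G_0$ exactly when it colors $H'$ and lies in $\mathcal A$. So $G_0$ has no coloring. Likewise, for $e\in E(H')$, an assignment extends to $G_0-e$ exactly when it colors $H'-e$ and lies in $\mathcal A$. Such an assignment exists because $e$ is essential.

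Every critical subgraph of $G_0$ therefore contains all edges of $H'$, and hence contains $H$. It is $\mathbb F$-embeddable by Lemma 4. ∎

Irredundancy cannot be dropped. The $\mathbb C$-embeddable graph $H_{21}$ of [9] is the union of two families of seven triangles, each of which partitions its 21 vertices. If thirteen of the triangles contain exactly one 1, counting shows that the fourteenth does too. So no edge of $H_{21}$ is essential in any squarefree supergraph, and $H_{21}$ is $\mathbb C$-blockable.

### 5.2 Graphs of Order at Most 12

**Theorem 6.** *Every squarefree graph of order at most 12 is irredundant. Consequently, a graph of order at most 12 without isolated vertices is $\mathbb F$-blockable if and only if it is not $\mathbb F$-embeddable.*

*Proof.* The second statement follows from the first and Theorem 5. Let $H$ be squarefree of order at most 12. Squarefreeness gives two facts.

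**(a)** A vertex outside a triangle has at most one neighbor in it. In particular, two triangles share at most one vertex, and if they share one, no edge joins their unshared vertices.

**(b)** At most one edge joins two disjoint triangles.

Fix an edge $uv$. We find a coloring of $H-uv$ with $u=v=1$. Call a vertex *free* if it is adjacent to neither $u$ nor $v$. A triangle avoiding $u$ and $v$ has at least two free vertices, since two nonfree ones would give a 4-cycle. It suffices to find an independent set of free vertices that meets all such triangles.

Suppose there is none. Let $\mathcal T$ be a minimal family of such triangles that no independent set of free vertices meets entirely. Its vertex set $U$ has at most 10 elements. We ignore vertices outside $U$ when choosing independent sets. Minimality gives a third fact.

**(c)** Each free vertex $x$ of $T\in\mathcal T$ has a free neighbor in $U\setminus T$.

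Otherwise we could take a solution for $\mathcal T\setminus\{T\}$ and add $x$ if that solution misses $T$.

*Case 1: $|\mathcal T|\ge5$.* If the vertex–triangle incidence graph were a forest, we would have $|U|\ge2|\mathcal T|+1>10$. Take a shortest cycle in it, formed by triangles $\{x_i,p_i,x_{i+1}\}$ with $i\in\mathbb Z/r$. Squarefreeness gives $r\ge5$. Since the cycle is shortest, its triangles cover $2r$ distinct vertices. Thus $r=5$, and they cover $U$.

In this ring of five triangles, any two nonadjacent vertices are joined by a path of length three. So $U$ spans no further edges, and by (c) no $p_i$ is free. Since 5 is odd, some $p_i$ and $p_{i+1}$ are adjacent to the same one of $u,v$. Together with $x_{i+1}$ this gives a 4-cycle.

*Case 2: $|\mathcal T|\le4$.* We claim that every free $x\in U$ is missed by at least three members of $\mathcal T$. If at most one member misses $x$, take $x$ and, if needed, a free nonneighbor of $x$ in that member. This is a solution.

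Suppose that exactly two members $T_1,T_2$ miss $x$. By (a), each $T_i$ has a free vertex $x_i$ not adjacent to $x$. Every such choice must make $x_1,x_2$ distinct and adjacent, or $\{x,x_1,x_2\}$ would be a solution. It follows that $x_1\notin T_2$ and $x_2\notin T_1$. By (a), the choices are then unique and $T_1,T_2$ are disjoint.

Hence each $T_i$ has another free vertex $y_i$, which is adjacent to $x$. By (b), $y_1$ and $y_2$ are not adjacent. Start with $\{y_1,y_2\}$. For each $T\in\mathcal T$ that contains $x$ but neither $y_i$, add a free vertex of $T$ other than $x$. Every other chosen vertex lies outside $T$ and already has the neighbor $x$ in $T$. So by (a) the chosen set is independent, and it is a solution. This proves the claim.

Therefore $|\mathcal T|=4$, and each free vertex of $U$ lies in only one member. In particular $U$ has at least eight free vertices. Since $|U|\le10$, at least two of the six pairs of triangles intersect. By (a) and (b), at most four edges join free vertices of different triangles.

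By (c), there are then exactly eight free vertices, each on exactly one such edge. They induce a union of two perfect matchings, which is bipartite. Either side of a bipartition meets all four triangles, a contradiction. ∎

By Theorems 1 and 6, every $\mathbb R$-blockable graph of order at most 12 without isolated vertices contains the 4-cycle or one of the 17 graphs of [3].

## 6 Embeddability over the Complex Numbers

### 6.1 The Altitudes of a Triangle

Let $Q$ be the Petersen graph with one vertex deleted. It has vertices $a_i,b_i,c_i$ for $1\le i\le3$, edges $a_ib_j$ for $i\ne j$, and edges $a_ic_i,b_ic_i$. In an embedding, the $c_i$ are the poles of the altitudes of the triangle $a_1a_2a_3$.

Over $\mathbb R$, the next lemma is the classical concurrence of the altitudes, a form of the Jacobi identity [16]. The quantity $\Delta$ is the Bargmann invariant of the three vectors.

**Lemma 7.** *In a $\mathbb C$-embedding of $Q$, no two $a_i$ are orthogonal. The vectors $c_1,c_2,c_3$ are linearly dependent if and only if $\Delta=\langle a_1,a_2\rangle\langle a_2,a_3\rangle\langle a_3,a_1\rangle$ is real.*

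*Proof.* If $a_1\perp a_2$, then $a_2$ and $c_1$ are both orthogonal to $a_1$ and $b_1$, so they coincide. The other pairs are symmetric. The $a_i$ are linearly independent, since otherwise $b_1=b_2$.

Put $g_{ij}=\langle a_i,a_j\rangle$. The ray $c_1$ lies in $b_1^\perp=\operatorname{span}(a_2,a_3)$ and is orthogonal to $a_1$, and similarly for $c_2,c_3$. Up to scale, therefore,

$$c_1=g_{12}a_3-g_{13}a_2,\qquad c_2=g_{23}a_1-g_{21}a_3,\qquad c_3=g_{31}a_2-g_{32}a_1.$$

Their determinant in the basis $a_1,a_2,a_3$ is $g_{12}g_{23}g_{31}-g_{21}g_{32}g_{13}=\Delta-\bar\Delta$. ∎

### 6.2 The Obstructions of Order 10

Let $A$ consist of a vertex $z$, three triangles $\{e_i,p_i,q_i\}$, and the edges $ze_i$ and $q_ip_{i+1}$ for $i\in\mathbb Z/3$.

Let $B$ consist of a cycle $x_1\dots x_8$, a vertex $z$ adjacent to $x_1,x_2,x_5,x_6$, and a vertex $z'$ adjacent to $x_3,x_4,x_7,x_8$.

**Lemma 8.** *Neither $A$ nor $B$ is $\mathbb C$-embeddable. They are the two squarefree obstructions of order 10.*

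*Proof.* Suppose $A$ is embedded by unit vectors, and put $h(x)=|\langle z,x\rangle|^2$. Since $z\perp e_i$, we have $h(p_i)+h(q_i)=1$. Bessel's inequality gives $h(q_i)+h(p_{i+1})\le1$, and summing over $i$ forces equality. Thus $z\in\operatorname{span}(q_1,p_2)$, so $p_2\in\operatorname{span}(z,q_1)=e_1^\perp$. Now $p_1$ and $p_2$ are both orthogonal to $e_1$ and $q_1$, a contradiction.

Suppose $B$ is embedded, and let $\Pi,\Pi'$ be the orthogonal projections onto $z^\perp,z'^\perp$. Since $x_3,x_4$ is an orthogonal basis of $z'^\perp$ and $x_2\perp x_3$, we have $\Pi'x_2\in\mathbb Cx_4$. Similarly $\Pi x_4\in\mathbb Cx_6$, $\Pi'x_6\in\mathbb Cx_8$ and $\Pi x_8\in\mathbb Cx_2$.

The positive semidefinite operator $S=\Pi\Pi'\Pi$ thus satisfies $Sx_2\in\mathbb Cx_6$ and $Sx_6\in\mathbb Cx_2$. So $x_2,x_6$ are eigenvectors of $S^2$, and hence of $S$. They are distinct rays, so $S$ kills both and vanishes on $z^\perp$. But $S$ is the identity on the nonzero space $z^\perp\cap z'^\perp$, a contradiction.

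Next we embed in $\mathbb R^3$ each graph obtained by deleting one edge. For $A$, take $z=(0,0,1)$, $q_1=(1,0,1)$ and

$$
\begin{aligned}
e_2&=(1,-1,0),&p_2&=(1,1,-1),&q_2&=(1,1,2),\\
e_3&=(1,2,0),&p_3&=(4,-2,-1),&q_3&=(2,-1,10).
\end{aligned}
$$

For $B$, take $z=(0,0,1)$, $z'=(1,0,1)$, and let $x_2,\dots,x_8$ be

$$(1,1,0),\ (1,-1,-1),\ (1,2,-1),\ (2,-1,0),\ (1,2,0),\ (2,-1,-2),\ (1,4,-1).$$

The table supplies the remaining vectors. It covers every edge up to automorphism.

| Graph | Deleted edge | Remaining vectors |
|---|---|---|
| $A$ | $q_3p_1$ | $e_1=(0,1,0)$, $p_1=(1,0,-1)$ |
| $A$ | $p_1q_1$ | $e_1=(0,1,0)$, $p_1=(5,0,-1)$ |
| $A$ | $e_1p_1$ | $e_1=(0,1,0)$, $p_1=(1,-8,-1)$ |
| $A$ | $ze_1$ | $e_1=(4,1,-4)$, $p_1=(1,-8,-1)$ |
| $B$ | $x_8x_1$ | $x_1=(1,-1,0)$ |
| $B$ | $x_1x_2$ | $x_1=(4,-1,0)$ |
| $B$ | $zx_1$ | $x_1=(1,-1,-3)$ |

Hence $A$ and $B$ are squarefree obstructions. They have 15 and 16 edges, so they are not isomorphic. By Theorem 1 there are no others of order 10. ∎

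### 6.3 The Smallest Separation

**Theorem 9.** *The least order of a graph that is $\mathbb C$-embeddable but not $\mathbb R$-embeddable is 11. At least one of the five obstructions of order 11 lies in a minimal $\mathbb C$-KS graph.*

*Proof.* Form $J$ from $Q$ by adding a vertex $v$ adjacent to $c_1,c_2$ and a vertex $w$ adjacent to $c_2,c_3$. In a real embedding, Lemma 7 puts $c_1,c_2,c_3$ in one plane, which forces $v=w$. So $J$ is not $\mathbb R$-embeddable. The following is a $\mathbb C$-embedding:

$$
\begin{aligned}
a_1&=(1,0,0),&a_2&=(1,1,0),&a_3&=(1,i,1),\\
b_1&=(1,-1,-1-i),&b_2&=(0,1,i),&b_3&=(0,0,1),\\
c_1&=(0,-1+i,1),&c_2&=(1,-1,i),&c_3&=(1,-i,0),\\
v&=(1,-i,1-i),&w&=(1,i,-1-i).
\end{aligned}
$$

By Theorem 1 and Lemma 8, a graph of order at most 10 with no $\mathbb R$-embedding contains the 4-cycle, $A$ or $B$. It therefore has no $\mathbb C$-embedding. This proves the first statement.

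The graph $J$ contains an obstruction. That obstruction is $\mathbb C$-embeddable, so it has order 11. It has no isolated vertices, and Theorem 6 places it in a minimal $\mathbb C$-KS graph. ∎

The bound 24 is also stated for complex vectors in [3]. That paper does not specify whether its complex test was applied to all candidates or only to those that survive the 17 blocks. In the second case, Theorem 9 shows that the discarded candidates still need to be examined. We do not claim that the complex bound is false.

## 7 The Complexity of Embeddability Checking

### 7.1 Making a Graph Critical

**Lemma 10.** *Let $H$ be triangle-free, with $m\ge3$ edges and no isolated vertices. A critical wiring $G(H)$ of $H$, of order $O(m)$, can be constructed in polynomial time. If $H$ has no cycle of length at most $k$, then every subgraph of $G(H)$ of order at most $k$ is $\mathbb R$-embeddable.*

In particular, $G(H)$ is squarefree if $H$ is. By Lemma 4, it is $\mathbb F$-embeddable exactly when $H$ is.

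*Proof.* Add triangles $\{l_j,s_j,r_j\}$ for $2\le j\le m-1$, and write $s_1=l_2$ and $s_m=r_{m-1}$. Wire $r_j$ to $l_{j+1}$ for $2\le j\le m-2$. If the $j$th edge of $H$ is $uv$, wire $s_j$ to $u',u'',v',v''$.

In a coloring, some $s_j$ equals 1. Otherwise $r_2,r_3,\dots,r_{m-1}$ would be forced to 1 in turn, and the last of these is $s_m$. But $s_j=1$ forces both ends of the $j$th edge to 1. So $G(H)$ has no coloring.

Regard the edges of $H$, the wires and the base triangles as constraints on the base graph. Each is the only constraint violated by some assignment:

- *The $j$th edge $uv$.* Put 1s at $s_j,u,v$, at $r_i$ for $i<j$, at $l_i$ for $i>j$, and at $x'$ for every other $x\in V(H)$.
- *The wire from $s_j$ to $u'$ or $u''$.* In the previous assignment, move the 1 from $u$ to that vertex.
- *The wire from $r_j$ to $l_{j+1}$.* Put 1s at $r_i$ for $i\le j$, at $l_i$ for $i>j$, and at every $x'$.
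- *A base triangle.* It contains an end of some wire. Take the assignment for that wire and reset this end to 0, leaving the triangle with three 0s.

Together with (N2), these assignments show that deleting any edge of $G(H)$ leaves a colorable graph. So $G(H)$ is critical.

Finally, the edges of $H$ in a subgraph of order at most $k$ form a forest. The subgraph thus lies in a wiring of a forest, and Lemma 4 applies. ∎

### 7.2 Forcing Real Coordinates

**Lemma 11.** *From a simple matroid $M$ of rank 3, one can construct in polynomial time a triangle-free graph $H_M$ for which the following are equivalent: $M$ is representable over $\mathbb R$; $H_M$ is $\mathbb R$-embeddable; $H_M$ is $\mathbb C$-embeddable. Every embedding of $H_M$ contains a representation of $M$.*

*Proof.* Start with the incidence graph of the points and lines of $M$, including the two-point lines. Add a vertex $o$ and the following vertices:

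- for each point $u$, a vertex $b_u$ adjacent to $o,u$;
- for each line $L$, a vertex $c_L$ adjacent to $o,L$;
- for each ordered pair of distinct points, a vertex $c_{uv}$ adjacent to $u,b_v$;
- for each unordered pair, spanning the line $L$, a vertex $w_{uv}$ adjacent to $c_L,c_{uv},c_{vu}$.

Each new vertex is joined to pairwise nonadjacent earlier vertices, so $H_M$ is triangle-free.

*Suppose that $H_M$ is $\mathbb C$-embedded.* Points on a line $L$ lie in the plane $L^\perp$. If three noncollinear points $u,v,x$ were linearly dependent, the lines $uv$ and $ux$ would receive the same ray. So the points represent $M$.

For distinct points $u,v$ on $L$, the triples $(o,u,v)$, $(L,b_v,b_u)$ and $(c_L,c_{uv},c_{vu})$ form a copy of $Q$. The last triple is orthogonal to $w_{uv}$, so it is dependent. By Lemma 7, we may scale every point so that $\langle o,u\rangle=1$, and every $\langle u,v\rangle$ is then real.

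The Gram matrix of the points is thus real, positive semidefinite and of rank 3. It is the Gram matrix of vectors in $\mathbb R^3$, and these have the same linear dependencies. So $M$ is representable over $\mathbb R$.

*Suppose that $M$ is represented over $\mathbb R$.* Send each line to its normal. After a generic linear change of the representation, no two points are orthogonal and no point is parallel to a normal. For $o\in\mathbb R^3$ put

$$b_u=o\times u,\quad c_L=o\times L,\quad c_{uv}=(u\cdot v)o-(u\cdot o)v,\quad w_{uv}=c_{uv}\times c_{vu}.$$

All required orthogonalities hold, because $c_{uv}=u\times b_v$ and $c_{uv}-c_{vu}=o\times(u\times v)$.

Every vertex is now a nonzero polynomial function of $o$. It suffices to show that no two are parallel for all $o$, since a generic $o$ then gives an embedding.

The points and normals are distinct constant rays. The function $o$ is linear of rank 3. The functions $b_u,c_L,c_{uv}$ are linear of rank 2, with respective kernels and images

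$$(u,u^\perp),\qquad(L,L^\perp),\qquad(v,u^\perp).$$

Linear maps of rank at least 2 that are everywhere parallel are scalar multiples of each other. So these functions are distinguished from one another and from the constants.

For generic $o\in u^\perp$, the vector $w_{uv}$ is a nonzero multiple of $o\times u$. For generic $o\in v^\perp$, it is a nonzero multiple of $o\times v$. Its values therefore span $\mathbb R^3$, which distinguishes it from the constants and the maps of rank 2. Finally,

$$w_{xy}\cdot o=(x\cdot o)(y\cdot o)\big((y\times x)\cdot o\big).$$

If $u\notin\{x,y\}$, then at a generic $o\in u^\perp$ the nonzero vector $w_{uv}$ is orthogonal to $o$, while $w_{xy}$ and $o$ itself are not. This distinguishes the remaining pairs. ∎

### 7.3 Results

**Theorem 12.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.*

1. *For every $k$ there is a squarefree critical graph that is not $\mathbb C$-embeddable, although all its subgraphs of order at most $k$ are $\mathbb R$-embeddable.*
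2. *Deciding $\mathbb F$-embeddability is $\exists\mathbb R$-complete, even for inputs promised to be squarefree and critical.*
3. *Deciding whether a graph without isolated vertices lies in a minimal $\mathbb F$-KS graph is $\exists\mathbb R$-complete.*
4. *For every number field $K\subset\mathbb R$ there is a minimal $\mathbb R$-KS graph such that any number field containing the coordinates of a real or complex embedding contains a copy of $K$.*

*Proof.* (1) By compactness, the rays of $\mathbb C^3$ are covered by finitely many sets containing no orthogonal pair. So embeddable graphs have bounded chromatic number. Erdős [17] proved that there are graphs with arbitrarily large girth and chromatic number. Choose a connected one, $H$, that is not $\mathbb C$-embeddable and has girth above $\max(k,4)$. By Lemma 10, $G(H)$ is as required.

(2) The equations and inequations defining an embedding give membership in $\exists\mathbb R$. Deciding whether a matroid of rank 3, given by its bases, is representable over $\mathbb R$ is $\exists\mathbb R$-complete [18], a form of Mnëv's universality theorem. Removing loops and repeated parallel elements does not affect representability, so we may assume that $M$ is simple.

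If $H_M$ is squarefree, output $G(H_M)$. Otherwise $M$ is not representable, and we output a fixed graph from (1). Lemmas 10 and 11 show that this reduction is correct.

(3) By Theorem 5, a certificate consists of a supergraph with at most $n+m$ vertices, an embedding of it, and one assignment for each edge showing that the edge is essential. This gives membership. By Lemma 10, $H_M$ lies in a minimal $\mathbb F$-KS graph exactly when it is $\mathbb F$-embeddable. This gives hardness.

(4) Mac Lane [19] constructed a matroid $M$ of rank 3 that is representable over $K$, and over no number field that lacks a copy of $K$. We may take $M$ to be simple. Then $G(H_M)$ is as required. ∎

## 8 Verification of Results

No new computation is used, and all coordinates can be checked by hand. Theorem 1 is the only computer-assisted input. It identifies the 17 graphs of [3] as the squarefree obstructions through order 12, and it gives the lower bound in Theorem 9. Theorems 5, 6 and 12 do not depend on it. Neither does the fact that $J$ has no real embedding and lies in a minimal complex KS graph.

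## 9 Conclusion

We have characterized the subgraphs that may be blocked at every order in a search for minimal KS systems. In $\mathbb R^3$, the list of Li, Bright and Ganesh is complete through order 12, so further pruning must use larger subgraphs, the order being searched, or conditions of another kind. In $\mathbb C^3$, the real obstructions remain valid through order 10, but one of order 11 does not. A complex search therefore needs its own list. Over either field, no finite list of obstructions decides embeddability in general.
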